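# A MULTIRATE METHOD FOR SINGULARLY PERTURBED LINEAR-CONVEX CONTROL PROBLEMS WITH UNIFORMLY BOUNDED INTEGRATION WORK PER CYCLE

Claude

*Autonomous unpublished manuscript*

We modify the regularized conditional gradient method so that different parts of the state operator are applied with different frequencies. The method is applied to a linear system with an exponentially stable fast subsystem, convex control constraints, and a smooth convex functional which is strongly convex in the control. For small values of the singular parameter, every cycle halves the error bound, however the terminal cost depends on the fast states. The work of a cycle, measured by the total length of the time intervals processed, is bounded independently of the parameter and of the dimensions. The slow and the fast equations are always integrated separately, yet no residual error remains.

**1.** Dmitriev, Dontchev and Veliov [1] proved geometric convergence of a regularized conditional gradient method and applied it to systems with a small parameter $\varepsilon$ in the derivative. For a general terminal cost, their final result [1, Theorem 2] bounds the error $h_k$ in the functional by

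$$h_k\le(1-c\varepsilon)^kh_0+c'\varepsilon^i. \tag{1}$$

Here $i$ is the number of steps of Dmitriev's procedure [2] spent on each differential equation. Their ratio is uniform in $\varepsilon$ only when the terminal cost does not contain the fast states.

For the same problem and small $\varepsilon$ we obtain $h_k\le2^{-k}(h_0+C\varepsilon)$, using one step of that procedure at a time. The index $k$ now counts cycles. A cycle takes as much work as $O(\sqrt{L/\mu})$ iterations of [1], where $L$ and $\mu$ are the Lipschitz and strong convexity constants of the cost. The terminal term may also be replaced by an integral with respect to any measure of mass at most one, which allows arbitrarily many intermediate costs.

By *work* we mean the total length of the time intervals on which an equation is integrated or a pointwise operation is performed. On a uniform grid resolving the fast scale, it is proportional to the number of grid steps made. The uniformity concerns this quantity. A cycle may still contain of the order of $\varepsilon^{-1/2}$ short steps near the terminal time. We show that for gradient-type methods this number cannot be reduced independently of the dimension. Unlike the abstract part of [1], we work in Hilbert spaces and take the projections on the control set to be exact.

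Accelerated methods [3, 4] improve the ratio in (1) to $1-c\sqrt\varepsilon$, so their work bound still grows as $\varepsilon\to0$. Cutting planes avoid the ill-conditioning of a low-dimensional block, but their bounds grow with its dimension; see Fomin and Gasnikov [5]. Separate frequencies for separate blocks are known for randomized coordinate descent [6] and for deterministic unconstrained minimization in two blocks [7]. These results count partial derivatives, and in a control problem one such derivative generally requires integration up to the final time.

The closest scheme is the multi-timescale primal-dual method of Zhang and Jaillet [8], in which the dual blocks have individual frequencies. From it we take the extrapolation over windows and the mixing of several proximal terms. The telescoping argument goes back to Chambolle and Pock [9], the replacement of a dual proximal step by a gradient evaluation to Lan and Zhou [10], and the treatment of errors follows the defect correction principle [11]. What we add is the assignment of frequencies to arbitrary pieces of the operator under a local condition, an error estimate for this scheme, and a splitting of the singularly perturbed operator whose total work is bounded.

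**2.** Let $H=\prod_jH^j$ and $W=\prod_iW^i$ be finite products of Hilbert spaces, whose factors we call blocks. Let $\mathcal U=\prod_j\mathcal U^j$, where the sets $\mathcal U^j\subset H^j$ are closed and convex. Let $J(w)=\sum_iJ^i(w^i)$, where each $J^i$ is convex and has an $L$-Lipschitz gradient. Given a bounded linear operator $\mathscr L:H\to W$ and $b\in W$, consider the problem

$$J(w)\to\min,\qquad w=\mathscr Lu+b,\quad u\in\mathcal U. \tag{2}$$

A functional $J(x,u)$ is covered by taking $w=(x,u)$. We assume that there are a solution $\hat u$ and a constant $\mu>0$ such that

$$h(u):=J(\mathscr Lu+b)-J(\mathscr L\hat u+b)\ge\mu\|u-\hat u\|^2,\qquad u\in\mathcal U,$$

and we put $\kappa=L/\mu$. Recall the standard inequality [3, Theorem 2.1.5]

$$D^i(a,a'):=J^i(a)-J^i(a')-\langle (J^i)'(a'),a-a'\rangle\ge\frac1{2L}\|(J^i)'(a)-(J^i)'(a')\|^2. \tag{3}$$

Write $D=\sum_iD^i$. The optimality of $\hat u$ gives $D(\mathscr Lu+b,\mathscr L\hat u+b)\le h(u)$. Hence, for $u,v\in\mathcal U$ and $R=\sqrt{h(u)}+\sqrt{h(v)}$,

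$$\|u-v\|\le R/\sqrt\mu,\qquad\|J'(\mathscr Lu+b)-J'(\mathscr Lv+b)\|\le\sqrt{2L}\,R. \tag{4}$$

Let $\mathscr K=\sum_eK_e$ be a finite sum of bounded linear operators, called pieces, which approximates $\mathscr L$. To each piece we attach some blocks, so that $K_e$ depends only on its attached blocks of $H$ and takes values in its attached blocks of $W$. We write $e\sim j$ and $e\sim i$ for these relations, and require that every block be attached to some piece.

Choose numbers $\beta_e>0$ and frequencies $N_e\in\{1,2,4,\dots\}$. Our conditions are

$$\|\mathscr L-\mathscr K\|\le\frac1{100\sqrt\kappa},\qquad\beta_e\ge\sqrt{2\kappa}\,\|K_e\|,\qquad\sum_{e\sim j}\frac{\beta_e}{N_e}\le\frac18,\qquad\sum_{e\sim i}\frac{\beta_e}{N_e}\le\frac18 \tag{5}$$

for all $e$, $j$, $i$.

The $k$-th cycle starts from a control $u_k\in\mathcal U$, an approximate state $w_k$, the vector $p_k=J'(w_k)$ and an approximate gradient $\ell_k$. Let

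$$\sqrt L\,\|w_k-\mathscr Lu_k-b\|+\|\ell_k-\mathscr L^*p_k\|/\sqrt\mu\le\xi_k. \tag{6}$$

We construct step functions $u(s)$, $w(s)$ and $p(s)=J'(w(s))$ of an auxiliary variable $s\le1$. For $s\le0$ they equal $u_k,w_k,p_k$. The intervals $((l-1)/N_e,\,l/N_e]$, with $l$ an integer, are the *windows* of the piece $e$. For $s$ in the $l$-th window, let $\bar u_e(s)$ be the mean of $u$ over window $l-1$, and put

$$\tilde u_e(s)=2\bar u_e(s)-\bar u_e(s-1/N_e).$$

Define $\bar w_e$ and $\tilde p_e$ in the same way. For $s\in(0,1]$ set

$$u^j(s)=\operatorname*{argmin}_{v\in\mathcal U^j}\Big\{\Big\langle\Big(\ell_k+\sum_eK_e^*(\tilde p_e-p_k)\Big)^j,v\Big\rangle+\mu\sum_{e\sim j}\beta_e\|v-\bar u_e^j\|^2\Big\}, \tag{7}$$

$$\Big(1+\sum_{e\sim i}\beta_e\Big)w^i(s)=\Big(w_k+\sum_eK_e(\tilde u_e-u_k)\Big)^i+\sum_{e\sim i}\beta_e\bar w_e^i. \tag{8}$$

The cycle ends with

$$u_{k+1}=\frac19u_k+\frac89\int_0^1u(s)\,ds\in\mathcal U.$$

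The right-hand sides of (7) and (8) use completed windows only, so the construction is explicit. Problem (7) has the form of the regularized small problem of [1], restricted to one block. Each of $K_e$ and $K_e^*$ is applied at most $N_e$ times in a cycle. A block is recomputed only when a piece attached to it enters a new window.

**Theorem 1.** *Under the above assumptions on* (2), *conditions* (5) *and* (6) *imply*

$$h(u_{k+1})\le0.35\,h(u_k)+320\,\xi_k^2. \tag{9}$$

*In particular, if $\xi_k\le\xi$ for all $k$, then $h(u_k)\le0.35^kh(u_0)+500\,\xi^2$.*

Proof. Put

$$\psi=\ell_k-\mathscr K^*p_k,\qquad X(v)=w_k+\mathscr K(v-u_k),\qquad\Phi(v)=J(X(v))+\langle\psi,v-u_k\rangle.$$

We first show that for every $v\in\mathcal U$

$$\tfrac98\Phi(u_{k+1})\le\Phi(v)+\tfrac18\Phi(u_k)+\tfrac\mu8\|v-u_k\|^2. \tag{10}$$

Let $w^\circ=X(u_{k+1})$ and $p^\circ=J'(w^\circ)$. Denote by $\|\cdot\|_e$ and $D_e$ the norm and the sum of the $D^i$ taken over the blocks attached to $e$. For pairs $\omega=(u,p)$ and $\omega'=(u',p')$ define

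$$|\omega|_e^2=\mu\|u\|_e^2+\frac1{2L}\|p\|_e^2,\qquad S_e(\omega,\omega')=\langle p,K_eu'\rangle-\langle p',K_eu\rangle.$$

The form $S_e$ is skew-symmetric, and (5) gives $|S_e(\omega,\omega')|\le\beta_e|\omega|_e|\omega'|_e$. Write $\omega^\circ=(v,p^\circ)$, $\omega(s)=(u(s),p(s))$ and $\tilde\omega_e=(\tilde u_e,\tilde p_e)$.

By the strong convexity of (7), for every $s\in(0,1]$,

$$\Big\langle\psi+\sum_eK_e^*\tilde p_e,\,u-v\Big\rangle\le\mu\sum_e\beta_e\big(\|\bar u_e-v\|_e^2-\|u-v\|_e^2-\|u-\bar u_e\|_e^2\big). \tag{11}$$

Multiply (8) by $(p-p^\circ)^i$ and use, block by block, the identity

$$\langle p-p^\circ,w'-w\rangle=D(w',w^\circ)-D(w,w^\circ)-D(w',w).$$

This gives

$$\Big\langle p-p^\circ,\,w-w_k-\sum_eK_e(\tilde u_e-u_k)\Big\rangle=\sum_e\beta_e\operatorname*{mean}_{s'}\big[D_e(w(s'),w^\circ)-D_e(w,w^\circ)-D_e(w(s'),w)\big], \tag{12}$$

where $s'$ runs over the preceding window of $e$.

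The left-hand sides of (11) and (12) add up to $\Gamma+\sum_eS_e(\tilde\omega_e-\omega,\omega-\omega^\circ)$, where

$$\Gamma=\langle\psi,u-v\rangle+\langle p,w-X(v)\rangle+\langle p^\circ,X(u)-w\rangle.$$

Convexity gives $\langle p,w-X(v)\rangle\ge J(w)-J(X(v))$ and $J(w)\ge J(w^\circ)+\langle p^\circ,w-w^\circ\rangle$. Therefore

$$\Gamma\ge J(w^\circ)+\langle p^\circ,X(u)-w^\circ\rangle+\langle\psi,u-u_k\rangle-\Phi(v). \tag{13}$$

Fix $e$ and write $N=N_e$. Let $\omega_l$ and $V_l$ be the means over the $l$-th window of $\omega$ and of $\mu\|u-v\|_e^2+D_e(w,w^\circ)$, respectively. Put $d_l=\omega_l-\omega_{l-1}$, so that $d_0=0$. By (3) and Jensen's inequality, $V_l\ge|\omega_l-\omega^\circ|_e^2$. For the same reasons, the integral over $(0,1]$ of the terms with index $e$ on the right of (11) and (12) is at most

$$\frac{\beta_e}N\sum_{l=1}^N\big(V_{l-1}-V_l-|d_l|_e^2\big).$$

By skew-symmetry, $S_e(\tilde\omega_e-\omega,\omega-\omega^\circ)$ is affine in $\omega$. Its mean over the $l$-th window is thus $S_e(d_{l-1}-d_l,\omega_l-\omega^\circ)$. Summation by parts yields

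$$\begin{aligned}\sum_{l=1}^NS_e(d_{l-1}-d_l,\omega_l-\omega^\circ)&=-S_e(d_N,\omega_N-\omega^\circ)+\sum_{l=1}^NS_e(d_{l-1},d_l)\\&\ge-\beta_e\Big(\frac{V_N}2+\sum_{l=1}^N|d_l|_e^2\Big).\end{aligned}$$

So the piece $e$ contributes at most $\beta_eV_0/N_e$ to the upper bound for $\int_0^1\Gamma\,ds$. Summing over $e$ and using (5), we get

$$\int_0^1\Gamma\,ds\le\frac18\big(\mu\|u_k-v\|^2+D(w_k,w^\circ)\big).$$

Insert (13) and expand $D(w_k,w^\circ)$. The terms containing $p^\circ$ cancel, because $\int_0^1X(u(s))\,ds+\frac18w_k=\frac98w^\circ$. What remains is (10).

It remains to compare $\Phi$ with the true functional. For $v\in\mathcal U$ put

$$E=X(v)-\mathscr Lv-b,\qquad R=\sqrt{h(v)}+\sqrt{h(u_k)}.$$

Let $\Phi_0=J(\mathscr L\hat u+b)+\langle p_k,w_k-\mathscr Lu_k-b\rangle$, which does not depend on $v$. Then

$$\Phi(v)-\Phi_0-h(v)=J(\mathscr Lv+b+E)-J(\mathscr Lv+b)-\langle p_k,E\rangle+\langle\ell_k-\mathscr L^*p_k,v-u_k\rangle.$$

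By (4)–(6), $\sqrt L\|E\|\le\xi_k+R/100$ and $\|J'(\mathscr Lv+b)-p_k\|\le\sqrt L(\sqrt2R+\xi_k)$. Hence

$$\begin{aligned}|\Phi(v)-\Phi_0-h(v)|&\le(\sqrt2R+\xi_k)\Big(\xi_k+\frac R{100}\Big)+\frac12\Big(\xi_k+\frac R{100}\Big)^2+\xi_kR\\&\le\frac{R^2}{40}+150\xi_k^2\le\frac{h(v)+h(u_k)}{20}+150\xi_k^2.\end{aligned}$$

Take $v=\hat u$ in (10) and apply the last estimate at $u_{k+1}$, $\hat u$ and $u_k$. We obtain

$$1.06875\,h(u_{k+1})\le0.36875\,h(u_k)+337.5\,\xi_k^2,$$

which implies (9). The second assertion follows by summing a geometric series. ∎

With the single piece $\mathscr L$, a cycle has $O(1+\sqrt\kappa\,\|\mathscr L\|)$ steps, which is the usual accelerated rate. Splitting is useful when the pieces of large norm are cheap to apply.

**3.** We shall find such a splitting for the system

$$\dot y=A_1(t)y+A_2(t)z+B_1(t)u,\qquad y(0)=y^\circ\in R^n, \tag{14a}$$

$$\varepsilon\dot z=\varepsilon A_3(t)y+A_4(t)z+B_2(t)u,\qquad z(0)=z^\circ\in R^m, \tag{14b}$$

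where $t\in[0,1]$, $u(t)\in R^r$ and $0<\varepsilon\le1$. As in [1], the matrices are continuous and the spectrum of $A_4(t)$ lies in the open left half-plane for every $t$. The transition matrix of $\varepsilon\dot z=A_4z$ then satisfies

$$\|Z_\varepsilon(t,\tau)\|\le\sigma_0e^{-\sigma(t-\tau)/\varepsilon},\qquad\tau\le t, \tag{15}$$

with $\sigma_0,\sigma>0$ independent of $\varepsilon$; see [1, (6)]. Below, $c,c_1,c_2,\dots$ denote positive constants depending only on $\sigma_0$, $\sigma$ and the uniform operator norms of the matrices in (14).

Let $\nu$ be a nonnegative Borel measure on $[0,1]$ of mass at most one. Write $x=(y,z)$ and take

$$H=L_2(dt;R^r),\qquad W=L_2(dt;R^{n+m+r})\times L_2(\nu;R^{n+m}),\qquad\mathscr Lu+b=((x,u),x),$$

where $x$ solves (14). Define $\mathscr Ku+b_0$ in the same way, but with $A_3$ replaced by zero. To evaluate $\mathscr K$ one solves first the fast equation and then the slow one. To evaluate $\mathscr K^*$ one solves their adjoints in the opposite order.

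For $w\in W$, let $\eta\in L_2(dt;R^n)$ be the $y$-component of its first factor. Put $Mw=((x,0),x)$, where

$$\varepsilon\dot z=\varepsilon A_3\eta+A_4z,\qquad\dot y=A_1y+A_2z,\qquad x(0)=0.$$

A step of Dmitriev's procedure is the map $w\mapsto\mathscr Ku+b_0+Mw$, and the exact state is a fixed point of it:

$$\mathscr Lu+b=\mathscr Ku+b_0+M(\mathscr Lu+b),\qquad\mathscr L-\mathscr K=M\mathscr L. \tag{16}$$

**Lemma 1.** *With zero initial conditions, the solution of* (14) *satisfies $\|y\|_C+\|z\|_{L_2}\le c\|u\|$, and the same holds with $A_3$ replaced by zero. Moreover, the norms $\|M\|$, $\|M\mathscr L\|$ and $\|M\mathscr K\|$ do not exceed $\gamma:=c_1\sqrt\varepsilon$.*

Proof. By (15) and Young's convolution inequality,

$$\|z\|_{L_2(0,t)}\le c(\|y\|_{L_2(0,t)}+\|u\|).$$

Then (14a) gives $|y(t)|^2\le c(\|y\|^2_{L_2(0,t)}+\|u\|^2)$, and Gronwall's lemma proves the first assertion.

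In the definition of $M$, (15) and the Cauchy inequality give $\|z\|_C\le c\sqrt\varepsilon\|\eta\|$. Hence $\|Mw\|\le c\sqrt\varepsilon\|\eta\|$. For $w=\mathscr Lu$ and $w=\mathscr Ku$ the first assertion gives $\|\eta\|\le c\|u\|$. ∎

Thus the only component of $\mathscr K$ which can have a large norm is the fast state in $L_2(\nu)$.

Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ consecutive disjoint intervals $I_1,I_2,\dots$ of equal length, called cells. Their length lies in $[\varepsilon/2,\varepsilon]$. Restriction to the cells defines the blocks $H^j$ and $W^i$. For $j\le i$, let $K_{ij}u\in W^i$ have the $z$-component

$$\frac1\varepsilon\int_{I_j\cap[0,t]}Z_\varepsilon(t,\tau)B_2(\tau)u(\tau)\,d\tau,\qquad t\in I_i,$$

in the factor $L_2(\nu)$, and let all its other components vanish. Put

$$\rho=e^{-\sigma/4},\qquad\nu_i=\nu(I_i),\qquad a_{ij}=\rho^{\,i-j}\sqrt{\nu_i/\varepsilon}.$$

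Call a pair $j\le i$ *strong* if $a_{ij}>1$, and let $K_0=\mathscr K-\sum_{\rm strong}K_{ij}$.

**Lemma 2.** *There is a constant $c_2\ge1$ such that $\|K_{ij}\|\le c_2a_{ij}\rho^{\,i-j}$ and $\|K_0\|\le c_2$.*

Proof. For $t\in I_i$ and $\tau\in I_j$, $\tau\le t$, we have $(t-\tau)/\varepsilon\ge(i-j-1)/2$. By (15) and the Cauchy inequality, the integral defining $K_{ij}u$ is bounded by $c\varepsilon^{-1/2}\rho^{2(i-j)}\|u\|$. Taking the norm in $L_2(I_i,\nu)$ gives the first estimate.

The sum of all $K_{ij}$ is precisely the fast component of $\mathscr K$ in $L_2(\nu)$. The other components are bounded by Lemma 1. The pairs which are not strong and have a fixed difference $i-j=d$ act between distinct blocks, so their sum has norm at most $c\rho^d$. Summation over $d\ge0$ bounds $K_0$. ∎

**4.** We now turn to the problem

$$\int_0^1f(x(t),u(t),t)\,dt+\int_{[0,1]}g(x(t),t)\,d\nu(t)\to\min \tag{17}$$

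subject to (14) and $u(t)\in U$ almost everywhere. We make the following assumptions.

- The set $U\subset R^r$ is nonempty, compact and convex.
- The functions $f$, $g$ and their gradients in $(x,u)$ and $x$ are continuous, and these gradients are $L$-Lipschitz for every $t$.
- For some $\mu>0$ and every $t$, the functions $g(x,t)$ and $f(x,u,t)-\mu|u|^2$ are convex in $(x,u)$.

The last assumption is the pointwise form of the strong convexity inequality used in [1]. The problem of [1] corresponds to the unit mass at $t=1$. Problem (17) has the form (2), with $\kappa=L/\mu\ge2$, and (7) reduces to a projection on $U$ at each time.

As pieces we take $K_0$, attached to all blocks, and the strong $K_{ij}$, each attached to $H^j$ and $W^i$. Put

$$\beta_0=c_2\sqrt{2\kappa},\qquad\beta_{ij}=\beta_0a_{ij}\rho^{\,i-j}.$$

Let $N_0$ and $N_{ij}$ be the least powers of two such that

$$N_0\ge16\beta_0,\qquad N_{ij}\ge16\beta_0a_{ij}/(1-\rho). \tag{18}$$

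Start from any admissible $u_0$, with $w_{-1}=\pi_{-1}=0$. Before the $k$-th cycle compute

$$w_k=\mathscr Ku_k+b_0+Mw_{k-1},\qquad p_k=J'(w_k),\qquad\pi_k=p_k+M^*\pi_{k-1},\qquad\ell_k=\mathscr K^*\pi_k. \tag{19}$$

This is one step of Dmitriev's procedure for the state and one for the adjoint equation, each started from the result of the preceding cycle.

**Theorem 2.** *Let the assumptions on* (14) *and* (17) *hold, and let $\varepsilon\le\min\{1,c_3/\kappa\}$. Then the method* (7), (8), (18), (19) *produces admissible controls satisfying*

$$h(u_k)\le2^{-k}\big(h(u_0)+C\varepsilon\big),\qquad k=0,1,\dots, \tag{20}$$

*where $C$ depends on the data of the problem, but not on $\varepsilon$, $\nu$ or $k$. The work of a cycle is at most*

$$c_4\sqrt\kappa\Big(1+\sum_i\sqrt{\varepsilon\nu_i}\Big)\le3c_4\sqrt\kappa. \tag{21}$$

*On the cell $I_i$, the gradients of $f$ and $g$ are evaluated at most $c_4\sqrt\kappa\,(1+\sqrt{\nu_i/\varepsilon})$ times per cycle. The constants $c_3,c_4$ depend only on $\sigma_0$, $\sigma$ and the uniform norms of the matrices. For a terminal cost, the sum in* (21) *is at most $\sqrt\varepsilon$.*

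Proof. Choose $c_3$ so that $\chi:=\gamma\sqrt\kappa\le10^{-3}$. The first two conditions in (5) follow from (16) and Lemmas 1 and 2. By (18), at every block the sum of the ratios $\beta_e/N_e$ is at most

$$\frac1{16}+\frac{1-\rho}{16}\sum_{d\ge0}\rho^d=\frac18.$$

Thus Theorem 1 applies.

Put

$$\hat\pi_k=(I-M^*)^{-1}p_k,\qquad\delta_k=\|w_k-\mathscr Lu_k-b\|,\qquad\tau_k=\|\pi_{k-1}-\hat\pi_k\|.$$

By (16), $\mathscr L^*p_k=\mathscr K^*\hat\pi_k$. Also $\pi_k-\hat\pi_k=M^*(\pi_{k-1}-\hat\pi_k)$. Hence $\|\ell_k-\mathscr L^*p_k\|\le\|M\mathscr K\|\tau_k$, and (6) holds with

$$\xi_k=\sqrt L\,\delta_k+\gamma\tau_k/\sqrt\mu.$$

From (16), (19) and Lemma 1,

$$\delta_{k+1}\le\gamma\delta_k+\gamma\|u_{k+1}-u_k\|,\qquad\tau_{k+1}\le\gamma\tau_k+2\|p_{k+1}-p_k\|.$$

Write $h_k=h(u_k)$ and $R_k=\sqrt{h_k}+\sqrt{h_{k+1}}$. By (4) and $\gamma\le\chi$,

$$\sqrt L\,\delta_{k+1}\le\chi(\sqrt L\,\delta_k+R_k),\qquad\|p_{k+1}-p_k\|\le\sqrt{2L}\,R_k+L(\delta_k+\delta_{k+1}).$$

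Consequently

$$\xi_{k+1}\le\chi(\xi_k+R_k)+2\chi\big(\sqrt2R_k+\xi_k+\chi(\xi_k+R_k)\big)\le4\chi(\xi_k+R_k).$$

Let $P_k=h_k+1000\xi_k^2$. Then (9) gives $h_{k+1}\le0.35P_k$, and

$$1000\xi_{k+1}^2\le48000\chi^2(\xi_k^2+h_k+h_{k+1})\le0.065P_k.$$

Therefore $P_{k+1}\le P_k/2$.

Since $U$ is bounded, (15) and the argument of Lemma 1 show that admissible trajectories are bounded uniformly in $t$ and $\varepsilon$. From $\delta_0\le\gamma\|\mathscr Lu_0+b\|$ and $\tau_0\le2\|p_0\|$ we then get $1000\xi_0^2\le C\varepsilon$. This proves (20).

We now count the work. When a strong piece enters a new window, we apply $K_{ij}$ and $K_{ij}^*$ by integrating the fast equation and its adjoint over $I_j\cup\dots\cup I_i$. We then replace the terms of this piece in (7) and (8) and recompute its two blocks. This takes work at most $c\varepsilon(i-j+1)$.

A new window of $K_0$ requires a fixed number of passes over $[0,1]$, together with one application of every strong piece and of its adjoint. The computation (19) requires a fixed number of passes. Since the windows are dyadic, all the means of a block are obtained by pairwise averaging, with at most one extra linear combination per computed value.

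For strong pairs, $N_0+N_{ij}\le c\sqrt\kappa\,a_{ij}$. The work of a cycle is therefore at most

$$c\sqrt\kappa\Big(1+\varepsilon\sum_{j\le i}a_{ij}(i-j+1)\Big)\le c\sqrt\kappa\Big(1+\frac1{(1-\rho)^2}\sum_i\sqrt{\varepsilon\nu_i}\Big).$$

By the Cauchy inequality, $\sum_i\sqrt{\varepsilon\nu_i}\le(\varepsilon\lceil1/\varepsilon\rceil)^{1/2}\le\sqrt2$, which gives (21). Finally, the block $W^i$ is recomputed with the largest frequency among its pieces. By (18) this frequency is at most $c\sqrt\kappa\,(1+\sqrt{\nu_i/\varepsilon})$. ∎

Remark. The smallness of $\varepsilon$ is needed only for separating the slow and the fast equations. If the coupled system is integrated exactly, replace $\mathscr K$ by $\mathscr L$ and $K_0$ by $K_0+M\mathscr L$, enlarging $c_2$ accordingly, and take $\xi_k=0$. Then $h(u_k)\le0.35^kh(u_0)$ for every $\varepsilon\in(0,1]$, with a work bound of the same form (21).

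In large dimension the order of the number of evaluations of $g'$ cannot be improved. To see this we adapt Nesterov's tridiagonal example [3, Section 2.1.4]. Call a method *gradient-type* if it starts from zero and forms its vectors and functions by the following operations:

- linear combinations with scalar, possibly time-dependent, coefficients;
- integration of the state and adjoint equations;
- projection on $U$;
- evaluation of $f'$ and $g'$.

This class contains the method of [1], its accelerated variants and the present method.

**Proposition.** *Let $L\ge2\mu$, $a,\varepsilon\in(0,1]$ and $m\ge2$. Consider the system $\varepsilon\dot z=-z+u$, $z(0)=0$, in $R^m$, and let $\nu$ be the mass $a$ at $t=1$. There is a problem* (17) *for which every control $u$ obtained by a gradient-type method with $N<m$ evaluations of $g'$ satisfies*

$$h(u)\ge\exp\big(-9N\sqrt{\varepsilon/(a\kappa)}\big)\,h(0),\qquad h(0)>0.$$

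Proof. Put $\theta=16\varepsilon/\big(a\kappa(1-e^{-2/\varepsilon})\big)$, and let $q\in(0,1)$ solve $q+q^{-1}=2+\theta$. Then $q\ge e^{-\sqrt\theta}$ and $\theta\le19\varepsilon/(a\kappa)$. Define

$$\hat z_j=\frac{q^j}{3\sqrt m},\qquad Q(z)=\sum_{j<m}(z_j-z_{j+1})^2+(1-q)z_m^2.$$

Let $U$ be the unit ball, $f=\mu|u|^2$ and

$$g(z)=\frac L8\big(Q(z)-2(q^{-1}-1)\hat z_1z_1\big).$$

Since $0\le Q(z)\le4|z|^2$, all the assumptions hold.

Among all controls with a given $z(1)$, the least value of $\mu\|u\|^2$ is $aL\theta|z(1)|^2/8$. It is attained at

$$u(t)=2e^{-(1-t)/\varepsilon}z(1)/(1-e^{-2/\varepsilon}),$$

which is admissible when $z(1)=\hat z$. Differentiation shows that $\hat z$ minimizes $g(z)+L\theta|z|^2/8$. Thus, with $Q_\theta=Q+\theta|\cdot|^2$,

$$h(u)\ge\frac{aL}8Q_\theta(z(1)-\hat z),\qquad h(0)=\frac{aL}8Q_\theta(\hat z).$$

All the permitted operations except $g'$ preserve the span of the first $j$ coordinate vectors, and $g'$ adds at most the next one. After $N$ evaluations, therefore, $z_j(1)=0$ for $j>N$.

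By backward induction on $j$, the terms of $Q_\theta(\hat z)$ which involve only coordinates with indices at least $j$ add up to $(q^{-1}-1)\hat z_j^2$. Taking $j=N+1$ and $j=1$ gives $h(u)\ge q^{2N}h(0)$, and the assertion follows. ∎

**5.** The slowing down found in [1] is confined to short intervals preceding the times at which the cost is concentrated. By the proposition, a gradient-type method which passes over the whole horizon for each evaluation of the terminal gradient needs, in large dimension, work of order at least $\varepsilon^{-1/2}$ to halve the error. Applying each piece of the operator at its own frequency makes the work bounded, for every smooth convex terminal cost and uniformly over the measure $\nu$. If Dmitriev's procedure is continued from one cycle to the next, a single step suffices for small $\varepsilon$, and the residual term in (1) disappears.
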